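# EXACTLY GAUSSIAN AUDITS: THE LABEL COST OF A KNOWN ERROR LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an audit read a small fraction of a pool and still have an error distribution that is known exactly in advance? For binary classifier comparisons, the independent Horvitz–Thompson audit has a label-free covariance at every budget. Its error law is label-free only when every informative item is sampled with probability one half or one. We remove this restriction by changing the audit. Given any independent design with $B$ expected labels and contrasts of rank $d$, we construct a nonadaptive audit whose error is **exactly Gaussian, with the same covariance, for every label vector**. It reads at most $B+2\sqrt{dB}$ labels in expectation, with no condition on the pool size, the predictions or the inclusion probabilities. For every prediction matrix and covariance bound, we also determine within a factor of five the least cost of any label-free error law, adaptive audits included. For arbitrary outcomes in a common compact set, we determine the cost of an exactly Gaussian mean up to constants in terms of squared diameter and Gaussian width.

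## 1 Introduction

An evaluation of several models usually ends with an interval, a test, or a statement about the apparent winner. Each depends on the distribution of the estimation error. Normal approximations can be wrong when sampling weights are uneven or comparisons are numerous. Concentration inequalities are safe, but they only bound particular tail events.

Anonymous (2026) asks how much of this distribution can be known before labels are collected. That paper shows that independent Horvitz–Thompson (HT) sampling of binary loss differences has a label-free covariance. It optimizes this covariance through a design called DOVA. It then proves that the full HT error law is label-free exactly when all informative inclusion probabilities lie in $\{1/2,1\}$. Its exact calibration therefore requires labeling at least half of the disagreements, however large the pool and however modest the precision sought.

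Our first result shows that minimax precision and exact inference are nearly compatible. Every independent design, DOVA included, can be replaced by an audit with the same covariance and an exactly normal error. The surcharge is at most $2\sqrt{dB}$ labels. The sample is still chosen before any label is seen.

Our second result gives the price of a known error law on every instance. An audit must read enough labels to reach the required variance. It must also read each item often enough for a change in that label to translate the whole output distribution. We show that these two requirements determine the cost within a factor of five. In particular, non-Gaussian laws and adaptive acquisition can save at most that factor.

Our third result treats general losses, for which even the HT covariance depends on the labels. Section 3 states the theorems, Section 4 gives their consequences, and Appendix A contains complete proofs.

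## 2 Related work

**Minimax sampling.** Unequal-probability estimation goes back to Horvitz & Thompson (1952), and its decision theory to Godambe & Joshi (1965). It underlies label-efficient evaluation (Kossen et al., 2021; Yilmaz et al., 2021). Aronow & Lopatto (2026) solve the unbiased minimax problem for one bounded total, and Anonymous (2026) treats several binary contrasts. Our variance lower bound is their projection argument, extended to adaptive audits by a decision-tree orthogonality of the kind used by O'Donnell & Servedio (2007).

**Finite-sample inference.** Recent intervals for a bounded scalar mean are valid at every sample size, and some approach Gaussian efficiency (Austern & Mackey, 2022; Martinez-Taboada & Ramdas, 2026; Rodríguez, 2026). They guarantee coverage but do not supply a joint error law. The convex-set normal approximation of Bentkus (2005), applied to HT at low sampling rates, is informative only when $B\gg d^{7/2}$. Our law is exact on all Borel sets, and its relative surcharge vanishes once $B\gg d$.

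**Exact pivots.** The closest precedents in aim are Stein (1945), whose two-stage procedure removes an unknown variance from a normal sample, and Huber (2013), whose estimator of a Bernoulli mean has a parameter-free relative error. Both concern one parameter and identically distributed observations.

**Techniques.** We combine Brownian embedding (Skorokhod, 1965; Eldan et al., 2020), reflection coupling (Lindvall & Rogers, 1986), triangular stopping regions (Anderson, 1960), and the inverse-trace barrier of Batson et al. (2012). Martingales already generate sampling and experimental designs (Deville & Tillé, 2004; Harshaw et al., 2024). Liu et al. (2022) use a Gaussian-preserving walk for vector balancing. Theorem 3 adapts the subsampled switching rates of Bierkens et al. (2019). The new ingredients are a stopping rule that converts these tools into an exact audit with leading cost $B$, and the corresponding lower bounds.

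## 3 Method: Brownian audits and the price of exactness

### 3.1 The finite-pool experiment

Fix binary predictions $f_0,\dots,f_M$ on $N$ items with unknown labels $y_i$. Put $a_i=N^{-1}(f_{ji}-f_{0i})_{j=1}^M$ and $s_i=1-2y_i$. The vector of zero–one risk differences from the reference $f_0$ is

$$\Delta(s)=\sum_i a_is_i. \tag{1}$$

We allow arbitrary known $a_i\in\mathbb R^M$ and unknown $s_i\in[-1,1]$. Up to a known offset, this covers every loss on binary labels, squared-loss comparisons with bounded real labels, and domain totals of a bounded survey variable. Items with $a_i=0$ are discarded. Let $d\le M$ be the dimension of the span of the $a_i$.

An *audit* draws a random seed and reads labels one at a time. Each choice of item, the decision to stop, and the output $T$ depend on the seed and the answers so far. The audit is *nonadaptive* if the set read depends on the seed alone. Its *cost* is the largest, over label vectors, expected number of distinct labels read. It is *pivotal* if $T-\Delta(s)$ has the same mean-zero law for all $s\in\{-1,1\}^N$.

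On binary labels, independent HT sampling with probabilities $\pi_i\in(0,1]$ has covariance

$$\Sigma(\pi)=\sum_i(1/\pi_i-1)\,a_ia_i^\top. \tag{2}$$

DOVA minimizes $\max_j\Sigma_{jj}(\pi)$ subject to $\sum_i\pi_i\le B$. Write $V(B)$ for the minimum. For a positive semidefinite $\Sigma$, define the standardized size of item $i$ by

$$\ell_i=\sup\{\langle\xi,a_i\rangle:\xi^\top\Sigma\xi\le1\}.$$

This equals $(a_i^\top\Sigma^+a_i)^{1/2}$ when $a_i$ lies in the range of $\Sigma$, and is infinite otherwise.

### 3.2 An exactly Gaussian audit at every budget

**Theorem 1 (Exact Gaussian audit).** *Let $\pi$ be any design, let $B=\sum_i\pi_i$, and let $\Sigma\succeq\Sigma(\pi)$. There is a nonadaptive audit such that*

$$T-\Delta(s)\sim\mathcal N(0,\Sigma)\qquad\text{for every }s\in[-1,1]^N.$$

*Its cost is at most*

$$\sum_i\min\bigl\{1,\ \pi_i+2\ell_i\sqrt{1-\pi_i}\bigr\}\ \le\ B+2\sqrt{dB}, \tag{3}$$

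*where a term with $\pi_i=1$ equals one.*

**Construction.** Read every item with $\pi_i=1$ or $2\ell_i\ge\sqrt{1-\pi_i}$. Let $J$ be the remaining items. Factor $\Sigma=LL^\top$ with $L$ of full column rank. For $i\in J$, write $a_i=Lu_i$, so that $|u_i|=\ell_i$, and set

$$\varepsilon_i=\ell_i\sqrt{1-\pi_i},\qquad p_i=\pi_i+\varepsilon_i/2,\qquad m_i=1/p_i-1.$$

Initialize the *slack matrix* $S$ at $S_0=I-\sum_{i\in J}m_iu_iu_i^\top$. Process the items of $J$ in any fixed order:

1. Compute $v=(S+m_iu_iu_i^\top)^{-1}u_i$ and the line $h(t)=2(1-t\langle u_i,v\rangle)/|v|$.
2. Run a fresh standard Brownian motion from $1$ until the first time $\tau_i\ge0$ at which it lies outside $(0,h(t))$. Record its terminal value $w_i$ and its minimum $\underline w_i$ up to that time.
3. Replace $S$ by $S+(m_i-\tau_i)u_iu_i^\top$.

Now read the items of $J$ with $w_i\ne0$, and define

$$\zeta_i=\begin{cases}w_i,&\underline w_i\le(1+s_i)/2,\\ 1+s_i-w_i,&\text{otherwise.}\end{cases} \tag{4}$$

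If $w_i=0$, then $\zeta_i=0$ whatever the label. For binary labels, (4) is simply $\zeta_i=w_is_i$. With $\gamma$ an independent standard Gaussian vector and $S_{\rm end}$ the final slack, return

$$T=\sum_{i\notin J}a_is_i+\sum_{i\in J}a_i\zeta_i+LS_{\rm end}^{1/2}\gamma. \tag{5}$$

The sampling error is the endpoint of a continuous martingale with quadratic variation $\sum_i\tau_ia_ia_i^\top$. This matrix is known even though most labels are unread. The last term of (5) supplies the variation still missing from $\Sigma$, which makes the total error Gaussian.

The difficulty is to keep the quadratic variation below $\Sigma$ on every run while sending almost all weights to zero. The moving boundary does this. It is chosen so that one inequality controls both the probability of reading an item and the growth of $\operatorname{tr}S^{-1}$. Appendices A.1–A.4 give the proof.

### 3.3 The cost of any known error law

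Define

$$B(\Sigma)=\min\Bigl\{\sum_i\pi_i:\Sigma(\pi)\preceq\Sigma\Bigr\},\qquad H(\Sigma)=\sum_i\min\{1,\ell_i\}.$$

The minimum exists because a census is feasible and the constraint keeps each $\pi_i$ away from zero. Let $C_{\rm piv}(\Sigma)$ be the infimal cost of a pivotal audit with covariance at most $\Sigma$. Let $C_{\rm G}(\Sigma)$ be the infimal cost when the error must be $\mathcal N(0,\Sigma)$. Both classes include adaptive audits.

**Theorem 2 (Instance-wise price of exactness).** *For all vectors $a_i$ and every $\Sigma\succeq0$,*

$$\max\{B(\Sigma),\tfrac12H(\Sigma)\}\le C_{\rm piv}(\Sigma)\le C_{\rm G}(\Sigma)\le B(\Sigma)+2H(\Sigma). \tag{6}$$

*The upper bound is achieved nonadaptively and is at most $5C_{\rm piv}(\Sigma)$. Moreover, every pivotal audit reads all informative labels with positive probability on some label vector.*

The term $B(\Sigma)$ is required by unbiasedness alone. The term $H(\Sigma)$ is specific to exactness. Flipping $s_i$ must translate the output law by $2a_i$, yet it can affect only the runs that read item $i$. The last assertion shows that an expected budget cannot be replaced by a nontrivial hard cap. Appendix A.5 proves the theorem.

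### 3.4 Beyond binary losses

Now let each item carry an unknown vector $x_i$ in a known compact set $X\subset\mathbb R^M$, such as the losses of $M$ models. Reading the item reveals $x_i$, and the target is $\mu=N^{-1}\sum_ix_i$. For $\Sigma\succ0$, put

$$\rho=\operatorname{diam}(\Sigma^{-1/2}X),\qquad \omega=\mathbb E\max_{x\in X}\langle\gamma,\Sigma^{-1/2}x\rangle.$$

**Theorem 3 (Arbitrary bounded outcomes).** *Let $C$ be the infimal cost of an audit with $T-\mu\sim\mathcal N(0,\Sigma)$ for every $(x_i)\in X^N$. Then*

$$\tfrac1{14}\min\{N,\rho^2+\omega\}\le C\le\min\{N,\,1+\rho^2+4\omega\}. \tag{7}$$

Here the quadratic variation is no longer observable, so the upper bound uses a different, adaptive audit. It starts with a Gaussian point and moves it along sampled outcomes, switching between them so that its law is translated without distortion. Appendix A.8 proves both bounds.

## 4 Results for classifier comparisons

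**Gaussian inference becomes exact.** Under Theorem 1, the region $T-E$ covers $\Delta$ with probability exactly $\mathcal N(0,\Sigma)(E)$, for every Borel set $E$ and every labeling. Simultaneous bands, chi-squared tests and inference on a selected winner therefore inherit the guarantees they have for a normal mean with known covariance.

For example, take seven comparisons and a DOVA design with $B=1000$. The exact audit costs at most $1168$ labels for any pool size. Its 95% Bonferroni radii are below $2.70$ standard deviations. The Bernstein radii in Anonymous (2026) exceed $3.35$ standard deviations at the same covariance.

**Exactness is compatible with minimax precision.** By Lemma 2 in Appendix A.5, every unbiased audit of cost at most $B$, adaptive or not, has worst-case coordinate variance at least $V(B)$. For $B>4d$, Theorem 1 gives an exactly Gaussian audit of cost at most $B$ with maximum variance $V(B-2\sqrt{dB})$.

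**The dependence on library size is necessary.** Let $M=2^k-1$ and index candidates by nonzero $j\in\mathbb F_2^k$. Take equally many items of each nonzero type $x\in\mathbb F_2^k$. The *parity library* has $f_0=0$ and $f_j(x)=\langle j,x\rangle\bmod2$.

**Proposition 1 (Threshold).** *Consider the parity library and a budget $0<B\le N/2$.*

*(i) A pivotal audit with all coordinate variances at most $V(B)$ costs at least $\max\{B,\sqrt{MB/13}\}$.*

*(ii) An exactly Gaussian audit with DOVA's covariance costs at least $B+\min\{B,M\}/140$.*

Thus the worst-case cost of matching DOVA with any known error law has order $B+\sqrt{MB}$. The Gaussian surcharge is $o(B)$ uniformly over libraries if and only if $M=o(B)$.

**Multiclass comparisons also admit nonadaptive exact audits.** The HT covariance depends on the labels when there are three or more classes. A reduction to signs nevertheless gives the following.

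**Proposition 2 (Multiclass zero–one loss).** *For any number of classes and any design $\pi$ with total $B$, there is a nonadaptive audit of cost at most $3B+2\sqrt{3MB}$ whose error has one known centered Gaussian law for all labelings. Its $j$th variance is at most $N^{-2}\sum_i(1/\pi_i-1)\mathbf 1\{f_{ji}\ne f_{0i}\}$.*

## 5 Discussion

Theorem 1 is consistent with the half-or-census characterization, which concerns independent inclusions and fixed inverse-probability weights. In the Brownian audit, inclusions are dependent and weights are random. The amount of added noise also depends on the realized design. That dependence cancels the skewness, and all higher cumulants, for every labeling at once.

The identity noted by Anonymous (2026), that a binary contrast has a label-free outer product, is therefore stronger than its use in a covariance formula suggests. When the weights move continuously, it reveals the quadratic variation along every path. This is enough to control the entire law.

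Theorem 3 also applies outside evaluation. For $\sigma\le1$, exactly sampling the mean of $N$ vectors in the unit ball of $\mathbb R^M$ plus $\mathcal N(0,\sigma^2I)$ noise takes $\Theta(\min\{N,\sigma^{-2}+\sqrt M/\sigma\})$ reads.

## 6 Limitations

Exactness holds over the design and the auxiliary Gaussian together. It does not hold conditionally on the selected sample, and it concerns the fixed pool. The guarantees are worst-case, so methods that adapt to a favorable labeling or an accurate proxy can give shorter intervals there.

The constructions assume exact draws from continuous distributions, including a stopped one-dimensional Brownian motion. Finite-precision error is not analyzed, and no experiments are reported. For $M\ll B$, the worst-case Gaussian surcharge is located only between orders $M$ and $\sqrt{MB}$.

## 7 Conclusion

An exactly known error law does not require labeling half of the disagreements. Any independent HT audit of binary comparisons can be replaced by an exactly Gaussian one with the same covariance and at most $2\sqrt{dB}$ additional expected labels. On every instance, the best such replacement is within a factor of five of every pivotal audit that meets the same covariance bound.

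## AI use disclosure

An AI system produced this manuscript, including its proofs. It has not been independently verified.

## References

T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.*, 31, 1960.

Anonymous. Before labels: Minimax audits and exact inference for binary classifier comparisons. Manuscript, 2026.

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 49, 2005.

J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47, 2019.

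J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Ann. Math. Statist.*, 36, 1965.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 119, 2024.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

M. Huber. An unbiased estimate for the mean of a {0,1} random variable with relative error distribution independent of the mean. arXiv:1309.5413, 2013.

J. Kossen, S. Farquhar, Y. Gal, and T. Rainforth. Active testing: Sample-efficient model evaluation. *ICML*, 2021.

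T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14, 1986.

Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37, 2007.

C. E. Rodríguez. Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.

A. V. Skorokhod. *Studies in the Theory of Random Processes*. Addison-Wesley, 1965.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, 16, 1945.

E. Yilmaz, P. Hayes, R. Habib, J. Burgess, and D. Barber. Sample efficient model evaluation. arXiv:2109.12043, 2021.

## A Complete proofs

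### A.1 Brownian exit from a triangle

**Lemma 1.** *Let $0<y<1$, $\theta>0$ and $r=1/(y\theta)$. Put*

$$h(t)=r(\theta-t),\qquad g(t)=\frac{y^2t}{1-t/\theta}.$$

*Let $W$ be Brownian motion from $1$, and let $\tau$ be its first exit time from $(0,h(t))$. Then $\tau<\theta$ almost surely, and*

$$\Pr(W_\tau\ne0)+\mathbb Eg(\tau)\le2y-y^2+\frac r3(1-y^2). \tag{8}$$

*Proof.* The interval closes at time $\theta$, so $\tau\le\theta$. Equality forces $W_\theta=0$, a null event.

For $t<\theta$ and $z=w/h(t)\in[0,1]$, define

$$F(t,w)=g(t)+2z-z^2+rh(t)k(z),\qquad k(z)=\tfrac13(z-2z^3+z^4).$$

Since $3k(z)=z(1-z)(1+z-z^2)$, the function $k$ is nonnegative on $[0,1]$ and vanishes at both ends. Hence $F\ge0$ and $F(\tau,W_\tau)=g(\tau)+\mathbf 1\{W_\tau\ne0\}$.

Let $\mathcal L=\partial_t+\frac12\partial_w^2$. Using $\partial_tz=rz/h$ and $k''=-4z(1-z)$, we get

$$\mathcal Lg=\frac1{h^2},\qquad \mathcal L(2z-z^2)=\frac{2rz(1-z)}h-\frac1{h^2},$$

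$$\mathcal L(rhk)=-r^2(k-zk')-\frac{2rz(1-z)}h.$$

The sum is $\mathcal LF=-r^2(4z^3-3z^4)/3\le0$.

For $t<\theta$, the derivative $\partial_wF$ is bounded up to time $\tau\wedge t$. Itô's formula therefore gives $\mathbb EF(\tau\wedge t,W_{\tau\wedge t})\le F(0,1)$. Let $t\uparrow\theta$ and apply Fatou's lemma. Finally, $h(0)=1/y$, so

$$F(0,1)=2y-y^2+\frac r3(1-2y^2+y^3),$$

which is at most the right side of (8). ∎

### A.2 The initial slack

If $\pi_i<1$, then $\Sigma\succeq(1/\pi_i-1)a_ia_i^\top$ places $a_i$ in the range of $\Sigma$. Thus $u_i$ is defined for all such items, and

$$\sum_{i:\pi_i<1}(1/\pi_i-1)u_iu_i^\top\preceq I. \tag{9}$$

For $i\in J$ we have $0<\varepsilon_i<(1-\pi_i)/2$, so $\pi_i<p_i<1$.

Let $A$ have columns $u_i$, $i\in J$. Let $O$ and $O'$ be diagonal with entries $\pi_i/(1-\pi_i)$ and $p_i/(1-p_i)$. By (9), $AO^{-1/2}$ has operator norm at most one, so $A^\top A\preceq O$. Consequently

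$$O'-A^\top A\succeq O'-O\succ0.$$

It follows that $S_0=I-AO'^{-1}A^\top$ is positive definite. The Woodbury identity gives

$$S_0^{-1}-I=A(O'-A^\top A)^{-1}A^\top\preceq A(O'-O)^{-1}A^\top.$$

Define the potential $\Phi(S)=\frac14\operatorname{tr}(S^{-1}-I)$. Since

$$(O'-O)_{ii}=\frac{p_i-\pi_i}{(1-p_i)(1-\pi_i)}\ge\frac{\varepsilon_i}{2(1-\pi_i)},$$

we obtain

$$\Phi(S_0)\le\frac14\sum_{i\in J}\frac{2\ell_i^2(1-\pi_i)}{\varepsilon_i}=\frac12\sum_{i\in J}\varepsilon_i. \tag{10}$$

### A.3 The expected number of labels

Condition on the past at the start of one step, suppose $S\succ0$, and drop the item index. Put

$$S'=S+muu^\top,\qquad v=S'^{-1}u,\qquad \theta=1/\langle u,v\rangle,\qquad y=|v|/2.$$

The boundary used by the audit is $h(t)=r(\theta-t)$, where

$$r=\frac1{y\theta}=\frac{2\langle u,v\rangle}{|v|}\le2\ell.$$

The matrix $S'-tuu^\top$ is positive definite exactly when $t<\theta$. In particular $m<\theta$. Since $\tau<\theta$ almost surely, the next slack is positive definite too. Every slack is $I$ minus a nonnegative combination of the $u_iu_i^\top$. Thus $0\prec S\preceq I$ and $\Phi(S)\ge0$ throughout.

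With $g$ as in Lemma 1, the Sherman–Morrison formula gives

$$\Phi(S'-tuu^\top)=\Phi(S')+\frac{t|v|^2}{4(1-t/\theta)}=\Phi(S')+g(t).$$

The potential therefore changes by $g(\tau)-g(m)$, and $g(m)\ge my^2$. We claim that

$$\Pr(w\ne0)+\mathbb E[g(\tau)-g(m)]\le p+\varepsilon. \tag{11}$$

If $y\ge1$, then $h(0)\le1$ and $\tau=0$. The left side of (11) is at most $1-m\le1/(1+m)=p$.

If $y<1$, put $\beta=2\ell/3\ge r/3$. By Lemma 1 and $1+m=1/p$, the left side is at most

$$\beta+2y-(1/p+\beta)y^2\le\beta+\frac p{1+p\beta}\le p+\beta(1-p^2+\beta).$$

The first inequality maximizes over $y$. The second uses $1/(1+x)\le1-x+x^2$ for $x\ge0$.

Write $\delta=\sqrt{1-\pi}$. Membership in $J$ gives $\beta<\delta/3$. Also

$$1-p^2\le1-\pi^2=\delta^2(2-\delta^2)\le\tfrac76\delta,$$

because $\max_{[0,1]}\delta(2-\delta^2)=\frac43\sqrt{2/3}<\frac76$. Hence $\beta(1-p^2+\beta)\le\frac32\beta\delta=\varepsilon$, which proves (11).

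Sum (11) over $J$ and use (10) together with $\Phi(S_{\rm end})\ge0$:

$$\mathbb E\,\#\{i\in J:w_i\ne0\}\le\Phi(S_0)+\sum_{i\in J}(p_i+\varepsilon_i)\le\sum_{i\in J}(\pi_i+2\varepsilon_i).$$

The summand in (3) equals $\pi_i+2\varepsilon_i$ on $J$ and one outside $J$. This proves the first cost bound.

The matrix on the left of (9) has rank at most $d$, so its trace is at most $d$. Cauchy–Schwarz now gives the second bound:

$$\sum_{i:\pi_i<1}\ell_i\sqrt{1-\pi_i}\le\Bigl(\sum_i\pi_i\Bigr)^{1/2}\Bigl(\sum_{i:\pi_i<1}(1/\pi_i-1)\ell_i^2\Bigr)^{1/2}\le\sqrt{Bd}.$$

### A.4 The error is exactly Gaussian

Fix the labels and an item $i\in J$ with Brownian motion $W$. Let $\sigma$ be the first time $W$ hits $(1+s_i)/2\in[0,1]$. Define

$$\widetilde W_t=\begin{cases}1+s_i-W_t,&t\le\sigma,\\ W_t,&t\ge\sigma.\end{cases}$$

The two expressions agree at $\sigma$. The increments of $\widetilde W$ are those of $W$ multiplied by a predictable sign. Hence $\widetilde W$ is a Brownian motion from $s_i$ in the same filtration. By (4), $\zeta_i=\widetilde W_{\tau_i}$. If $w_i=0$, continuity gives $\sigma\le\tau_i$ for every possible $s_i$. So $\zeta_i=0$, and (5) uses only labels that were read.

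Fix a vector $\xi$, put $\alpha_i=\langle\xi,u_i\rangle$, and let

$$E_i=\exp\{\mathrm i\alpha_i(\zeta_i-s_i)+\alpha_i^2\tau_i/2\}.$$

Given the earlier items, $\tau_i$ is a bounded stopping time. Optional stopping of the exponential martingale shows that $E_i$ has conditional mean one. All partial products of the $E_i$ have modulus at most $e^{|\xi|^2/2}$, because

$$\sum_{i\in J}\tau_iu_iu_i^\top=I-S_{\rm end}\preceq I.$$

Therefore $\mathbb E\prod_iE_i=1$.

By (5), $T-\Delta(s)=LZ$, where $Z=\sum_{i\in J}u_i(\zeta_i-s_i)+S_{\rm end}^{1/2}\gamma$. Integrating over $\gamma$ first gives

$$\mathbb Ee^{\mathrm i\langle\xi,Z\rangle}=\mathbb E\exp\Bigl\{\mathrm i\sum_i\alpha_i(\zeta_i-s_i)-\tfrac12\xi^\top S_{\rm end}\xi\Bigr\}=e^{-|\xi|^2/2}\,\mathbb E\prod_iE_i=e^{-|\xi|^2/2}.$$

So $Z$ is standard Gaussian. This completes the proof of Theorem 1. ∎

### A.5 Lower bounds for adaptive audits

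We use one fact repeatedly. For a fixed seed, changing $s_i$ has no effect until item $i$ is read. Let $R_i$ indicate that it is read. Then $R_i$ does not depend on $s_i$, and neither does $T$ on the event $R_i=0$.

**Lemma 2.** *Suppose an audit is unbiased with finite variance on all binary labelings. Draw $s$ uniformly from $\{-1,1\}^N$ and let $\pi_i=\mathbb ER_i$. Then $\pi_i>0$, and*

$$\mathbb E_s\operatorname{Cov}(T\mid s)-\Sigma(\pi)=\mathbb E(T-\widehat T)(T-\widehat T)^\top\succeq0,\qquad \widehat T=\sum_i\frac{R_is_ia_i}{\pi_i}. \tag{12}$$

*Proof.* Flipping $s_i$ shows that $\mathbb E[Ts_i(1-R_i)]=0$. Unbiasedness then gives $\mathbb E[TR_is_i]=\mathbb E[Ts_i]=a_i$, so $\pi_i>0$.

For $i\ne k$, consider the event that both items are read and $k$ is read first. It is invariant under flipping $s_i$, so $s_is_k$ integrates to zero on it. The other order is symmetric. Hence $\mathbb E[R_iR_ks_is_k]=0$.

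These identities give

$$\mathbb ET\widehat T^\top=\mathbb E\widehat T\widehat T^\top=\sum_ia_ia_i^\top/\pi_i.$$

Also $\mathbb ETT^\top=\mathbb E_s\operatorname{Cov}(T\mid s)+\sum_ia_ia_i^\top$. Expanding the square proves (12). ∎

*Proof of Theorem 2.* The upper bound is Theorem 1 at a design attaining $B(\Sigma)$. For a pivotal audit with covariance at most $\Sigma$, Lemma 2 gives $\Sigma(\pi)\preceq\Sigma$. Its cost is at least $\sum_i\pi_i\ge B(\Sigma)$.

Next fix all labels except $s_i$, and let $q_i$ be the probability of reading $i$. With a common seed, the outputs for the two values of $s_i$ agree with probability at least $1-q_i$. Choose $\xi$ with $b=2\langle\xi,a_i\rangle>0$, and let $Z$ have the common law of $\langle\xi,T-\Delta\rangle$. The two laws of $\langle\xi,T\rangle$ are translates by $b$. Comparing their distribution functions gives

$$\Pr(x-b<Z\le x)\le q_i\qquad\text{for all }x.$$

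Adding an independent uniform variable on $[0,b]$ to $Z$ thus produces a density bounded by $q_i/b$. A density bounded by $c$ has variance at least $1/(12c^2)$. Hence $\xi^\top\Sigma\xi+b^2/12\ge b^2/(12q_i^2)$, that is,

$$q_i\ge\Bigl(1+\frac{3\,\xi^\top\Sigma\xi}{\langle\xi,a_i\rangle^2}\Bigr)^{-1/2}. \tag{13}$$

Optimizing over $\xi$ gives $q_i\ge(1+3/\ell_i^2)^{-1/2}\ge\frac12\min\{1,\ell_i\}$. Summing over $i$ proves (6). The factor five follows from $B(\Sigma)+2H(\Sigma)\le5\max\{B(\Sigma),H(\Sigma)/2\}$.

Finally, suppose that on every labeling some informative item is almost surely left unread. For almost every seed, each leaf of the audit's decision tree then leaves an informative sign free. Under uniform labels this gives $\mathbb E[e^{\mathrm i\langle\xi,T\rangle}\prod_is_i]=0$ for all $\xi$. If the error has label-free characteristic function $\psi$, the same expectation equals

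$$\psi(\xi)\prod_i\bigl(\mathrm i\sin\langle\xi,a_i\rangle\bigr).$$

This is nonzero for small $\xi$ orthogonal to none of the $a_i$, a contradiction. ∎

### A.6 Proof of Proposition 1

Let $F=(f_j(x))_{j,x}$. An item of type $x$ has $a_i=Fe_x/N$, and

$$F^\top F=\tfrac{M+1}4(I+\mathbf 1\mathbf 1^\top).$$

The average coordinate variance of an independent design is proportional to $\sum_i(1/\pi_i-1)$. The uniform design $\pi_i=\pi=B/N$ uniquely minimizes this average and makes all coordinate variances equal. It is therefore the DOVA design, and $V(B)\le1/B$.

**(i)** Lemma 2 and the strict decrease of $V$ give cost at least $B$. Let $\Sigma$ be the audit's covariance and put $\Gamma=F^{-1}\Sigma F^{-\top}$. Then

$$\operatorname{tr}\Gamma\le\frac{4\operatorname{tr}\Sigma}{M+1}\le\frac4B.$$

Apply (13) with $\xi=F^{-\top}e_x$ to the items of type $x$. By Jensen's inequality and $N^2\ge MB$, the cost is at least

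$$\frac NM\sum_x(1+3N^2\Gamma_{xx})^{-1/2}\ge N\Bigl(1+\frac{12N^2}{MB}\Bigr)^{-1/2}\ge\sqrt{MB/13}.$$

**(ii)** Apply a multiple of $F^{-1}$ to make the error standard Gaussian. Each of the $n=N/M$ items of type $x$ then has vector $\alpha e_x$, where $n\alpha^2=\pi/(1-\pi)$.

Symmetrize the audit by randomly permuting the types and the items within each type, and undo the type permutation on the output. This preserves the error law and the average cost $C$ under uniform labels. Every item now has the same inclusion probability $p=C/N$. We may assume $C\le2B$, since otherwise the claim holds.

The first diagonal entry of (12) shows that $p\ge\pi$ and

$$\mathbb E(T_1-\widehat T_1)^2=\frac{p-\pi}{p(1-\pi)}\le\frac{2(C-B)}B. \tag{14}$$

The variable $\widehat T_1$ lies in $b\mathbb Z$, where $b=\alpha/p$ satisfies $1/b\le2\sqrt{B/M}$. Given the labels, $T_1$ is normal with variance one. The standard normal density $\varphi$ is unimodal, so

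$$\sum_{k\in\mathbb Z}\varphi(x+kb)\le1/b+\varphi(0)\le1/b+0.4.$$

The distance from $T_1$ to $b\mathbb Z$ therefore has density at most $2(1/b+0.4)$. A nonnegative variable with density at most $c$ has second moment at least $1/(3c^2)$. Thus

$$\mathbb E(T_1-\widehat T_1)^2\ge\frac1{12(1/b+0.4)^2}\ge\frac{\min\{1,M/B\}}{70}.$$

Comparing with (14) proves the claim. ∎

### A.7 Proof of Proposition 2

Take a Hadamard matrix whose order $K$ is at least the number of classes. It supplies sign-valued functions $\chi_1,\dots,\chi_K$ on the classes with

$$K^{-1}\sum_b\chi_b(c)\chi_b(c')=\mathbf 1\{c=c'\}.$$

Read all items with $\pi_i\ge1/3$. Replace every other item by $K$ virtual items $(i,b)$. Give $(i,b)$ the sign $\chi_b(y_i)$, and set

$$a_{(i,b)}=\frac1{NK}\bigl(\chi_b(f_{0i})-\chi_b(f_{ji})\bigr)_{j=1}^M,\qquad \pi_{(i,b)}=\frac{2\pi_i}{K(1-\pi_i)}.$$

Summed over $b$, their contribution to coordinate $j$ is $N^{-1}(\mathbf 1\{f_{0i}=y_i\}-\mathbf 1\{f_{ji}=y_i\})$, as required. Their contribution to its variance is at most

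$$\sum_b\frac{a_{(i,b),j}^2}{\pi_{(i,b)}}=N^{-2}(1/\pi_i-1)\mathbf 1\{f_{ji}\ne f_{0i}\}.$$

The census count and the virtual probabilities total at most $3B$. Apply Theorem 1 to the virtual items, and read a real label whenever one of its virtual items is selected. ∎

### A.8 Proof of Theorem 3

A linear change of variables reduces to $\Sigma=I$. Here $\varphi$ denotes the standard Gaussian density on $\mathbb R^M$.

**Construction.** A census followed by Gaussian noise costs $N$. For the other bound, draw $Z_0\sim\mathcal N(0,I)$ and read an independent uniform item $I_0$. For $0\le t\le1$, move $Z_t$ with velocity $x_{I_t}$. Run a clock with intensity

$$\Lambda(t,Z_t)=\max_{x,x',x''\in X}\langle x-x',Z_t-tx''\rangle\ge0.$$

When the clock rings in state $i$, read two independent uniform items $k,l$. Switch to state $k$ with probability

$$\langle x_i-x_k,Z_t-tx_l\rangle_+/\Lambda(t,Z_t).$$

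Return $Z_1$. Given $Z_0$, all velocities and intensities are bounded, so there are finitely many rings.

**Exactness.** Let $U_t=Z_t-t\mu$. At $U_t=u$, the switching rate from $i$ to $k$ is

$$\lambda_{ik}(t,u)=N^{-2}\sum_l\langle x_i-x_k,u+t(\mu-x_l)\rangle_+.$$

The identity $c_+-(-c)_+=c$ gives $\lambda_{ik}-\lambda_{ki}=N^{-1}\langle x_i-x_k,u\rangle$. Hence, between switches,

$$\frac d{dt}\log\varphi(U_t)=-\langle x_{I_t}-\mu,U_t\rangle=\sum_k(\lambda_{kI_t}-\lambda_{I_tk}). \tag{15}$$

Consider a path on $[0,t]$ with initial point $u_0$, states $i_0,\dots,i_n$ and switching times $t_1<\dots<t_n$. Its density is

$$\frac{\varphi(u_0)}N\prod_{j=1}^n\lambda_{i_{j-1}i_j}(t_j,u_{t_j})\,\exp\Bigl\{-\int_0^t\sum_k\lambda_{I_rk}(r,u_r)\,dr\Bigr\}.$$

By (15), this equals

$$\frac{\varphi(u_t)}N\prod_{j=1}^n\lambda_{i_{j-1}i_j}(t_j,u_{t_j})\,\exp\Bigl\{-\int_0^t\sum_k\lambda_{kI_r}(r,u_r)\,dr\Bigr\}.$$

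For fixed states and times, $u_0\mapsto u_t$ is a translation and has Jacobian one. The last expression is the path density of a process run backward from time $t$. That process starts from a standard Gaussian point and a uniform state, and switches from $i$ to $k$ at rate $\lambda_{ki}$. Given its starting point, its rates are bounded, so it does not explode.

Integrating out the states and times therefore leaves $\varphi(u_t)$. So $U_t\sim\mathcal N(0,I)$ for every $t$, and $Z_1\sim\mathcal N(\mu,I)$.

**Cost.** Since $|\mu-x''|\le\rho$,

$$\Lambda(t,Z_t)\le\max_{x,x'\in X}\langle x-x',U_t\rangle+t\rho^2.$$

The right side has mean $2\omega+t\rho^2$. The expected number of reads is thus at most

$$1+2\int_0^1(2\omega+t\rho^2)\,dt=1+4\omega+\rho^2.$$

**Diameter lower bound.** The lower bound is trivial if $X$ is a point, so assume $\rho>0$. Consider any valid audit, with cost $C'$. Restrict the outcomes to two points at distance $\rho$. Up to a known offset, this is model (1) with identical vectors of length $\rho/(2N)$. Lemma 2 gives

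$$\sum_i(1/\pi_i-1)\le4N^2/\rho^2.$$

Since $\sum_i1/\pi_i\ge N^2/C'$, we obtain

$$C'\ge(1/N+4/\rho^2)^{-1}\ge\tfrac15\min\{N,\rho^2\}.$$

**Width lower bound.** Fix a population, and let $q_i$ be the probability of reading item $i$. The subprobability law of $T$ on the runs that omit $i$ has mass $1-q_i$. It is unchanged when $x_i$ is replaced by any point of $X$, so it is dominated by each of the corresponding Gaussian laws.

Put $K=(X-x_i)/N$, which contains zero, and let $Y=\max_{k\in K}\langle-\gamma,k\rangle\ge0$. Applying the domination on a countable dense subset of $K$ gives

$$1-q_i\le\int\min_{k\in K}\varphi(z-k)\,dz=\mathbb E\min_{k\in K}e^{\langle\gamma,k\rangle-|k|^2/2}\le\mathbb Ee^{-Y}.$$

We have $\mathbb EY=\omega/N$. For every $k\in K$, also $\mathbb EY\ge\mathbb E\langle\gamma,k\rangle_+\ge0.39|k|$. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of $\gamma$ by its squared Lipschitz constant. Hence

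$$\operatorname{Var}Y\le\max_{k\in K}|k|^2\le7(\mathbb EY)^2.$$

Using $1-e^{-Y}\ge Y/(1+Y)$ and Cauchy–Schwarz,

$$q_i\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac{\mathbb EY}{1+8\,\mathbb EY}\ge\frac19\min\{1,\omega/N\}.$$

Summing over $i$ gives $C'\ge\frac19\min\{N,\omega\}$. Combining the two lower bounds,

$$14C'\ge\min\{N,\rho^2\}+\min\{N,\omega\}\ge\min\{N,\rho^2+\omega\}.$$

This proves (7). ∎
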